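# SHARP SIZE AND SMOOTHED COMPLEXITY BOUNDS FOR MOSAICS OF LINEAR PROGRAMS IN SMOOTH GENERALIZED SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized semi-infinite problems with $m$ equations on a polytope in $\mathbb R^n$. The index sets are uniformly bounded in $\mathbb R^q$ and are given by $r$ equations and finitely many inequalities. Pickl and Weber approximated such problems by "mosaics" of linear programs and, under constraint qualifications on both levels, obtained a subsequence converging to a global minimizer. We construct mosaics which retain this property under weaker hypotheses. We then bound their cost when the gradients are Lipschitz, the equations on both levels are regular, $m<n$, and bounds for the data are known.

If the index sets satisfy the linear independence constraint qualification, accuracy $\varepsilon$ needs only $O(\varepsilon^{-(n-m)/2})$ linear constraints altogether. This exponent does not depend on $q$ and is optimal. For $C^{\kappa-1,1}$ data, $\kappa\ge2$, and almost every feasible member of a finite-dimensional family of small affine perturbations, the inequalities need no qualification. The whole sequence of iterates then converges geometrically, and an $\varepsilon$-solution costs $O(\log(1/\varepsilon)+\varepsilon^{-j/\kappa})$ evaluations of the data, where $j=\min\{n-m-1,\,q-r\}$. For $j\ge1$, no method achieves a better order on all such problems.

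## 1. Introduction

Many design problems require an inequality to hold at every point of a set which itself moves with the decision. Typical instances are:

— *placing a body of variable shape inside a container*;

— *robust optimization with decision-dependent uncertainty*;

— *min-max and bilevel problems with coupled constraints* (see [4]).

They lead to *generalized semi-infinite* ($\mathcal{GSI}$) problems

$$
\mathcal P\qquad\begin{cases}\text{Minimize } f(x)\text{ on } M:=\{x\in X\mid h(x)=0,\ g(x,y)\ge0\ (y\in Y(x))\},\\ \text{where } Y(x):=\{y\in\mathbb R^q\mid u(x,y)=0,\ v(x,y)\ge0\}.\end{cases}
$$

Here $X\subset\mathbb R^n$ is a compact convex polytope. The maps $h,u,v$ have $m$, $r\le q$ and $s$ components, and all data are at least $C^1$. We put $V:=\inf_M f$.

Pickl and Weber [15] linearize the data on small squares in $x$ and $y$. The outcome is a *mosaic*, a finite family of linear programs whose best solution is the iterate. Their Theorem 3.1 states that a subsequence of the iterates converges to a global minimizer. Its hypotheses are bounded index sets (A), the linear independence constraint qualification for these sets (B), and the extended Mangasarian–Fromovitz condition on the upper level (D), with $X$ in transversal position. A convexity assumption (C) is optional. The theorem gives no rate and no bound on the work. In general, squares of radius $\delta$ produce a number of constraints of order $\delta^{-(n-m+q-r)}$, for a linearization error of order $\delta^2$.

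Later, Still [20] obtained rates in terms of the mesh size near strict minimizers of order one or two. Seidel and Küfer [18] gave a locally quadratic method for regular ordinary semi-infinite problems. Global methods were developed in [1, 11] for ordinary problems and in [4, 10, 13] for $\mathcal{GSI}$ problems; see [8] for a gap in the lower bounds of [13]. Their guarantees concern convergence or finite termination. The closest complexity estimate known to us is due to Turan, Jäschke and Kannan [21]. For ordinary problems with Lipschitz data they need $O(\varepsilon^{-\min\{n,q\}})$ iterations, each of which solves nonconvex subproblems globally. We know of no earlier sharp count of the evaluations of the data for perturbed $\mathcal{GSI}$ problems.

We modify the mosaics of [15] by relaxing them, thinning them out and refining them selectively. All subproblems remain linear programs. For uniformly bounded index sets we prove the following.

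— *Convergence* (Theorem 3.1). If the problem is feasible and the index sets satisfy the Mangasarian–Fromovitz condition, every accumulation point is a global minimizer. No upper level qualification is needed. Statements of this kind are known for other methods; this one shows that the conclusion of [15] is retained.

— *Size* (Theorem 3.2). With Lipschitz gradients, Assumption B of [15] and regular upper level equations, accuracy $\varepsilon$ needs $O(\varepsilon^{-(n-m)/2})$ constraints instead of $\varepsilon^{-(n-m+q-r)/2}$. This order is optimal.

— *Smoothed complexity* (Theorem 3.3). Let the data be $C^{\kappa-1,1}$ and the equations on both levels regular. For almost every small perturbation of the form (3.1) which is feasible, the whole sequence converges geometrically. An $\varepsilon$-solution then costs $O(\log(1/\varepsilon)+\varepsilon^{-j/\kappa})$ evaluations, where
$$j:=\min\{n-m-1,\ q-r\}.$$

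— *Lower bounds* (Theorem 3.4). For $j,s\ge1$ this order cannot be improved. In the deterministic worst case without perturbation, the exponent is at least $((n-m-1)+(q-r))/\kappa$. Thus the perturbation replaces a sum of two dimensions by their minimum.

Several ingredients are borrowed. The relaxation $M_0$ below is that of [7]. Lists of lower level boxes come from interval branch and bound [11]. Second order bounds are known to limit the number of boxes near a nondegenerate minimizer [5, 9]. The use of the concave value function to get quadratic growth for almost every linear objective appears in [2]. Our count of constraints adapts ideas of Minty [12] and Dudley [6], and the lower bounds use bump functions in the manner of [14]. Smoothed analysis originates in [19]; see [3] for recent work in continuous optimization.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $|\cdot|$ for the maximum, sum and Euclidean norms. A function is $C^{\kappa-1,1}$ if its derivatives of order $\kappa-1$ are locally Lipschitz. Its norm on a cube bounds these Lipschitz constants and all derivatives of orders $0,\dots,\kappa-1$.

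**ASSUMPTION A (Boundedness).** *The union of the sets $Y(x)$, $x\in X$, is bounded.*

After scaling, $X\subseteq S_0:=[-1,1]^n$, and this union lies in the interior of $T_0:=[-1,1]^q$. Let $Z:=S_0\times T_0$.

**ASSUMPTION B′ (Lower level equations).** *$D_yu(x,y)$ has rank $r$ for all $x\in X$, $y\in Y(x)$.*

Put $G_0:=g$, $G_\ell:=-v_\ell$ $(1\le\ell\le s)$ and $G:=\max_\ell G_\ell$.

**DEFINITION 1.1.** *For $\varepsilon\ge0$ let*
$$M_\varepsilon:=\{x\in X\mid \|h(x)\|\le\varepsilon,\ \ G(x,y)\ge-\varepsilon\text{ for all }y\in T_0\text{ with }u(x,y)=0\}.$$
*An **$\varepsilon$-solution** is a point $x\in M_\varepsilon$ with $f(x)\le V+\varepsilon$.*

Thus $g\ge-\varepsilon$ is required at all indices where every $v_\ell$ exceeds $\varepsilon$. Since $M\subseteq M_0$, we have $V_0:=\inf_{M_0}f\le V$.

**ASSUMPTION D′ (Upper level equations).** *We have $m<n$, and $0\in\operatorname{int}Dh(x)(X-x)$ for all $x\in M_0$.*

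For problems without equations, B′ and D′ are void.

By **LICQ** we mean that the $y$-gradients of the components of $u$ and of the active $v_\ell$ are linearly independent for all $x\in X$, $y\in Y(x)$. The weaker **MFCQ** asks for B′ and, at each such point, for a vector in $\ker D_yu$ along which all active $v_\ell$ have positive derivative. Under MFCQ every $y\in Y(x)$ is a limit of points of $Y(x)$ with $v>0$, so $M_0=M$. Hence, for $m<n$, the hypotheses of [15] imply A, B′ and D′.

## 2. The iteration procedure and its analytical background

Assumptions A and B′ hold throughout this section. The letter $C$ and the symbol $O(\cdot)$ refer to constants which do not depend on the cube or level under consideration.

### 2.1. Part 1.a: Uniform regularity and an exact penalty

Given $\gamma>0$, a *neighbour* of $\mathcal P$ is a problem with $C^1$ data and the same $X,h,u$, whose functions $G_\ell$ differ from those of $\mathcal P$ by at most $2\gamma$ on $Z$. Its index sets are taken inside $T_0$.

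**LEMMA 2.1.** *There are $\gamma\in(0,1]$ and $R\ge1$ such that the following holds for every neighbour, with $M_\gamma$ and $E_\gamma:=\{z\in X\times T_0\mid\|u(z)\|\le\gamma,\ G(z)\le\gamma\}$ formed from its data.*

*(a) At each $(x,y)\in E_\gamma$ we have $y\in\operatorname{int}T_0$, and $D_yu$ has a right inverse of norm at most $R$. For fixed $x$ and $0<t\le\gamma$, the set $\{y\mid(x,y)\in E_\gamma,\ \|u(x,y)\|\le t\}$ is covered by at most $Rt^{-(q-r)}$ balls of radius $t$.*

*If $\mathcal P$ satisfies D′ and $h$ is $C^{1,1}$, we can also achieve (b) and (c), with maps $\chi,\vartheta$ that do not depend on the neighbour.*

*(b) Each $x\in M_\gamma$ lies within $R\|h(x)\|$ of $X\cap h^{-1}(0)$. It also lies within $R\|h(x)\|$ of the image of one of finitely many $C^{1,1}$ immersions $\chi:[0,1]^{n-m}\to h^{-1}(0)$, along which $Dh$ has rank $m$.*

*(c) Each $(x,y)\in E_\gamma$ with $x\in M_\gamma$ lies within $R(\|h(x)\|+\|u(x,y)\|)$ of the image of one of finitely many Lipschitz maps $\vartheta:[0,1]^{n-m+q-r}\to Z$.*

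**Proof.** The sets $E_\gamma,M_\gamma$ of a neighbour are contained in the sets $E_{3\gamma},M_{3\gamma}$ of $\mathcal P$, so we work with $\mathcal P$.

As $\eta\downarrow0$, the set $E_\eta$ eventually lies in any neighbourhood of the compact set $E_0$. The same is true for $M_\eta$ and $M_0$. Indeed, suppose $x_i\in M_{\eta_i}$, $\eta_i\to0$ and $x_i\to x\notin M_0$. Then some $y\in Y(x)$ has $G(x,y)<0$. By A, B′ and the implicit function theorem there are $y_i\to y$ in $T_0$ with $u(x_i,y_i)=0$, contradicting $G(x_i,y_i)\ge-\eta_i$. This also shows that $M_0$ is compact.

It therefore suffices to argue near single points of $E_0$ and $M_0$, and to take finite coverings. At $(x,y)\in E_0$ we have $y\in Y(x)$. So $x$, $u$ and $q-r$ of the coordinates of $y$ form a bi-Lipschitz local coordinate system, which gives (a).

Robinson's theorem [16] says that $h(\bar x)=0$ and $0\in\operatorname{int}Dh(\bar x)(X-\bar x)$ imply $\operatorname{dist}(x,X\cap h^{-1}(0))\le C\|h(x)\|$ for $x\in X$ near $\bar x\in X$. This is the first claim of (b).

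Finally, $Dh$ has full rank on $M_0$, and $D(h,u)$ has full rank at the points of $E_0$ over $M_0$. Complete $h$, respectively $(h,u)$, to a local coordinate system by linear functions, and set the coordinates $h$, respectively $(h,u)$, to zero. This yields $\chi$, $\vartheta$ and the distance estimates. Composing with the projection onto $Z$ makes $\vartheta$ take values in $Z$. ∎

For the rest of Section 2 we fix a neighbour, possibly $\mathcal P$ itself. Let $\Lambda_1$ bound $|F|$ and $\|DF\|_1$ on $Z$ for every scalar data function $F$. Choose $K>\Lambda_1\max\{R,1/\gamma\}$ and put
$$H(x,y):=G(x,y)+K\|u(x,y)\|,\qquad\psi(x):=\min_{y\in T_0}H(x,y).$$
The function $\psi$ is Lipschitz on $S_0$. We call $(x,y)\in X\times T_0$ *critical* if $H(x,y)=\psi(x)\le0$. A *multiplier* is a pair $(\lambda,\mu)\in\mathbb R^{s+1}\times\mathbb R^r$ with $\lambda\ge0$, $\sum\lambda_\ell=1$ and $\|\mu\|_1\le K$.

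**LEMMA 2.2.** *At a critical point we have $u=0$, and some multiplier satisfies $\sum\lambda_\ell D_yG_\ell+\mu^TD_yu=0$, with $\lambda_\ell=0$ whenever $G_\ell<G$. Moreover,*
$$M_\varepsilon=\{x\in X\mid\|h(x)\|\le\varepsilon,\ \psi(x)\ge-\varepsilon\},\qquad\{x\in X\mid h(x)=0,\ \psi(x)>0\}\subseteq M.\tag{2.1}$$

**Proof.** At a critical point, $G\le0$ and $\|u\|\le\Lambda_1/K\le\gamma$, so Lemma 2.1(a) applies. Choose $w$ with $D_yu\,w=-u$ and $\|w\|\le R\|u\|$. For $t\downarrow0$,
$$H(x,y+tw)\le H(x,y)-t(K-\Lambda_1R)\|u\|+o(t).$$
Hence $u=0$.

Now $y$ is an interior minimizer of the maximum of the $C^1$ functions $G_\ell\pm Ku_i$ (of the $G_\ell$, if $r=0$). So zero is a convex combination of the active gradients, which gives the multiplier.

The first formula in (2.1) holds because a negative minimum of $H(x,\cdot)$ is attained where $u=0$. If $\psi(x)>0$ and $y\in Y(x)$, then $G(x,y)>0$, which forces $g(x,y)>0$. ∎

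### 2.2. Part 1.b: Affine models and lists of cubes

Bisecting all edges $\nu$ times divides $S_0$ and $Z$ into closed cubes of *level* $\nu$ and radius $\delta=2^{-\nu}$. Let $Q=S\times T$ be such a cube of $Z$, with centre $z_Q=(x_S,y_Q)$. For each data function $F$ we use an affine model $F_Q$ with
$$
\begin{aligned}|F(z)-F_Q(z)|&\le\Omega(\max\{\delta,\|z-z_Q\|\})&&(z\in Z),\\ \|DF(z)-DF_Q\|_1&\le\Omega(\delta)/\delta&&(z\in Q).\end{aligned}\tag{2.2}
$$
The models $f_S,h_S$ satisfy the analogous conditions. The function $\Omega$ on $[0,2]$ is convex, increasing and affine between consecutive powers of 2, and $\Omega(t)=o(t)$.

*For $C^1$ data*, let $F_Q$ be the linearization at $z_Q$. Let $\Omega$ interpolate $\int_0^{2t}\omega$ at the powers of 2, where $\omega$ is an increasing modulus of continuity of the gradients. Since this integral is convex and at least $t\omega(t)$, (2.2) holds.

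*For $C^{\kappa-1,1}$ data*, with an integer $\kappa\ge2$, we always use the following choice. An **evaluation** returns all derivatives of orders $0,\dots,\kappa-1$ of the data at one point. We evaluate at the centre of the ancestor of $Q$ of level $\lceil2\nu/\kappa\rceil$, form the Taylor polynomial, and linearize it at $z_Q$.

The radius $\rho$ of the ancestor satisfies $\rho\ge\delta$ and $\rho^\kappa\le\delta^2$. So the errors of value and gradient at $z_Q$ are $O(\rho^\kappa)=O(\delta^2)$ and $O(\rho^{\kappa-1})=O(\delta)$. Hence (2.2) holds if $\Omega$ interpolates $Lt^2$, where $L>0$ is a sufficiently large multiple of the norm of the data. In this case $Lt^2\le\Omega(t)\le2Lt^2$.

Put $\Gamma:=\Lambda_1+\Omega(1)$, $\bar F:=F_Q(z_Q)$ and $\bar G:=\max_\ell\bar G_\ell$. Then $|F-\bar F|\le\Gamma\delta$ on $Q$, and $\|DF_Q\|_1\le\Gamma$. We say that $Q$ *passes the test* if $\|\bar u\|\le\Gamma\delta$, $\bar G\le\Gamma\delta$, and some multiplier satisfies
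$$
\begin{gathered}\lambda_\ell=0\quad\text{whenever }\bar G_\ell<\bar G-2\Gamma\delta,\\ \Big\|\sum\lambda_\ell D_yG_{\ell,Q}+\mu^TD_yu_Q\Big\|_1\le(1+K)\,\Omega(\delta)/\delta.\end{gathered}\tag{2.3}
$$
By Lemma 2.2 and (2.2), every cube containing a critical point passes.

The *list* $\mathcal L(S_0)$ consists of $Z$ if $Z$ passes, and is empty otherwise. For a child $S'$ of $S$, the list $\mathcal L(S')$ consists of those children $S'\times T'$ of members of $\mathcal L(S)$ which pass. By induction, *every critical point with $x\in S$ lies in a member of $\mathcal L(S)$.*

### 2.3. Part 2: The linear programs of one cube

For $Q\in\mathcal L(S)$ let $H_Q:=\max_\ell G_{\ell,Q}+K\|u_Q\|$ and
$$\varphi_Q(x):=\min_{y\in T_0}\big[H_Q(x,y)+(1+K)\,\Omega(\max\{\delta,\|y-y_Q\|\})\big]\qquad(x\in\mathbb R^n).$$
This function is convex and Lipschitz. By (2.2),
$$\psi\le\varphi_Q\ \text{ on }S,\qquad\varphi_Q(x)\le H(x,y)+2(1+K)\Omega(\delta)\ \text{ for }(x,y)\in Q.\tag{2.4}$$

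Divide $S$ into $p^n$ equal cubes, and each of these into the $n!$ simplices of the standard triangulation. On a simplex $\Delta$, the *cut* $a_Q$ is the affine function which interpolates $\varphi_Q$ at the vertices. Let $p=p(S)$ be the least positive integer for which $a_Q-\varphi_Q\le\Omega(\delta)$ at all barycentres and for all $Q\in\mathcal L(S)$. It exists because the $\varphi_Q$ are Lipschitz.

The function $a_Q-\varphi_Q$ is concave and nonnegative on $\Delta$. For each $x\in\Delta$ the barycentre can be written as $(x+nx')/(n+1)$ with $x'\in\Delta$. Therefore
$$\varphi_Q\le a_Q\le\varphi_Q+(n+1)\Omega(\delta)\quad\text{on }\Delta.\tag{2.5}$$

Next we thin out the cuts. Put
$$
\begin{aligned}P_\Delta&:=\{x\in\Delta\cap X\mid\|h_S(x)\|\le\Omega(\delta)\},\\ P^*_\Delta&:=\{x\in P_\Delta\mid a_Q(x)\ge-\Omega(\delta)\ (Q\in\mathcal L(S))\}.\end{aligned}
$$
If $P^*_\Delta$ is empty, we discard $\Delta$. Otherwise we call a cut *tight* if it equals $-\Omega(\delta)$ at some point of $P^*_\Delta$, its *contact point*.

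The tight cuts alone define $P^*_\Delta$ within $P_\Delta$. Indeed, suppose that a point of $P_\Delta\setminus P^*_\Delta$ satisfied their inequalities. A segment from $P^*_\Delta$ to this point would leave $P^*_\Delta$ at a contact point of a cut that is not tight.

We *retain* a maximal family of tight cuts whose mutual distances in the supremum norm on $P_\Delta$ exceed $\Omega(\delta)$. The linear program
$$\text{Minimize }f_S(x)-\Omega(\delta)\quad\text{on}\quad\{x\in P_\Delta\mid a_Q(x)\ge0\text{ for all retained cuts}\}$$
is called a **tile** of $S$, provided that it is feasible. Let
$$\varepsilon_\nu:=(2K+n+4)\,\Omega(2^{-\nu}).$$

**LEMMA 2.3.** *Let $S$ have level $\nu$. Each point of $M_0\cap S$ is feasible for a tile of $S$. The feasible set of the tile on $\Delta$ lies in $P^*_\Delta$, and $P^*_\Delta\subseteq M_{\varepsilon_\nu}$. On $S$, the objective of a tile lies between $f-\varepsilon_\nu$ and $f$.*

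**Proof.** For $x\in M_0\cap\Delta$ we have $x\in P_\Delta$ and $a_Q(x)\ge\psi(x)\ge0$ for all $Q$. This proves the first claim.

At a feasible point of a tile, every tight cut is at least $-\Omega(\delta)$, because the retained family is maximal. So the point lies in $P^*_\Delta$.

Now let $x\in P^*_\Delta$. Then $\|h(x)\|\le2\Omega(\delta)$. If $\psi(x)\le0$, some $Q\in\mathcal L(S)$ contains a critical point $(x,y)$, and (2.4), (2.5) give
$$-\Omega(\delta)\le a_Q(x)\le\psi(x)+(2K+n+3)\Omega(\delta).$$
Hence $x\in M_{\varepsilon_\nu}$ by (2.1). The last claim follows from (2.2). ∎

### 2.4. Part 3: Two rules of refinement

Both rules start from $S_0$, and both split only cubes which have a tile.

The *uniform rule* splits all such cubes, level by level. The tiles of level $\nu$ form the mosaic $\mathcal U_\nu$.

Under the *adaptive rule*, the current mosaic consists of the tiles of all cubes created and not yet split. In each step we choose a tile of least optimal value $\beta$, together with a minimizer $x$. We call its cube *selected* and split it into its $2^n$ children. When a cube of level $\nu$ is selected for the first time, we record, before splitting it, the current mosaic $\mathcal A_\nu$, the point $\hat x^\nu:=x$ and the value $\beta_\nu:=\beta$. Up to that moment only cubes of levels below $\nu$ have been split.

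If no tile is left, we stop; then $M_0=\emptyset$ by Lemma 2.3. If the rule never stops, it reaches every level, since each level has finitely many cubes. By Lemma 2.3, whenever a cube of level $\nu$ is selected,
$$x\in M_{\varepsilon_\nu},\qquad f(x)-\varepsilon_\nu\le\beta\le V_0\le V.\tag{2.6}$$
In particular, $\hat x^\nu$ is an $\varepsilon_\nu$-solution.

### 2.5. On practical aspects and the role of LICQ

The procedure needs $K$, $\Gamma$ and $\Omega$ as input. The test (2.3), the values of $\varphi_Q$ and the thinning are all computed by auxiliary linear programs formed from the models. They require no further evaluations.

For $C^{1,1}$ data we always have $p(S)=O(1/\delta)$. Under LICQ much more is true.

**LEMMA 2.4.** *Let the data be $C^{1,1}$ and let LICQ hold. Under either rule, the numbers $p(S)$ and the slopes of the cuts are bounded, and each cut of $S$ satisfies*
$$\psi(x)\le a_Q(x)+C(\delta^2+\|x-x_S\|^2)\qquad(x\in S_0).\tag{2.7}$$

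**Proof.** We may ignore finitely many levels, so let $\delta$ be small. Let $Q\in\mathcal L(S)$, with a multiplier as in (2.3).

The parent of $S$ has a tile. By Lemma 2.3, $\operatorname{dist}(x_S,X)=O(\delta)$ and $\psi(x_S)\ge-C\delta$. Since $G\ge\psi-K\|u\|$, the test shows that $\bar u$, $\bar G$ and all $\bar G_\ell$ with $\lambda_\ell>0$ are $O(\delta)$.

By LICQ, Lemma 2.1(a) and compactness, there is $\theta>0$, independent of $Q$, with two properties. First, $y_Q$ has distance at least $\theta$ from $\partial T_0$. Second, with $I:=\{\ell\ge1\mid\bar G_\ell\ge-\theta\}$, the matrix with rows $D_yu_Q$ and $D_yG_{\ell,Q}$ $(\ell\in I)$ has a right inverse of norm at most $1/\theta$. Otherwise, with $\delta$ and $\theta$ tending to zero, the centres $z_Q$ would accumulate at a point of $E_0$ violating LICQ or Lemma 2.1(a).

The support of $\lambda$ lies in $I\cup\{0\}$. So (2.3) gives $1-\lambda_0\le(\Gamma\lambda_0+C\delta)/\theta$, whence $\lambda_0\ge1/C$. Define
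$$\alpha(x):=\sum\lambda_\ell G_{\ell,Q}(x,y_Q)+\mu^Tu_Q(x,y_Q).$$
By (2.3),
$$\Big|\sum\lambda_\ell G_{\ell,Q}(x,y)+\mu^Tu_Q(x,y)-\alpha(x)\Big|\le C\delta\|y-y_Q\|.\tag{2.8}$$
Thus $H_Q(x,y)\ge\alpha(x)-C\delta\|y-y_Q\|$. As $\Omega(t)\ge Lt^2$, we get $\varphi_Q\ge\alpha-C\delta^2$.

For an upper bound, let $\tau:=\max\{\delta,\|x-x_S\|\}$ be below a small constant. Note that $\alpha(x)=O(\tau)$. Using the right inverse, we solve for $y$ the linear equations
$$u_Q(x,y)=0,\qquad G_{\ell,Q}(x,y)=\begin{cases}\alpha(x)&(\ell\in I,\ \lambda_\ell>0),\\ \min\{\alpha(x),G_{\ell,Q}(x,y_Q)\}&(\ell\in I,\ \lambda_\ell=0).\end{cases}$$
The residuals at $y_Q$ are $O(\tau)$. So $\|y-y_Q\|=O(\tau)$ and $y\in T_0$.

By (2.8), $\lambda_0|G_{0,Q}(x,y)-\alpha(x)|\le C\delta\tau$. For $\ell\notin I\cup\{0\}$ we have $G_{\ell,Q}(x,y)\le-\theta+C\tau\le\alpha(x)$. Hence
$$H_Q(x,y)\le\alpha(x)+C\tau^2.$$
By (2.2), this proves (2.7) with $\alpha$ in place of $a_Q$ for small $\tau$. For the remaining $\tau$ that inequality follows from boundedness.

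We also obtain $|\varphi_Q-\alpha|\le C\delta^2$ on the cube of radius $2\delta$ about $x_S$. The convex function $\varphi_Q-\alpha$ is therefore $C\delta$-Lipschitz on $S$. Its interpolation error is at most $C\delta^2/p$, so $p(S)$ is bounded. Finally, $a_Q-\alpha$ is $O(\delta^2)$ at the vertices of $\Delta$ and thus has slope $O(\delta)$. This gives (2.7) and the bound on the slopes. ∎

## 3. On the convergence and the cost of the procedure

### 3.1. The theorems on convergence and size, and their proofs

**THEOREM 3.1 (Convergence).** *Let $\mathcal P$ have $C^1$ data, satisfy A and B′, and be feasible. Then $\hat x^\nu$ is an $\varepsilon_\nu$-solution with $\varepsilon_\nu=o(2^{-\nu})$, and $\beta_\nu\to V_0$. The sequence $(\hat x^\nu)$ has accumulation points, and each of them minimizes $f$ on $M_0$. Under MFCQ, each is a global minimizer of $\mathcal P$.*

**Proof.** The iterates lie in the compact set $X$. By (2.1), (2.6) and continuity, an accumulation point lies in $M_0$ and has value at most $V_0$. Hence $f(\hat x^\nu)\to V_0$, and (2.6) gives $\beta_\nu\to V_0$. Under MFCQ, $M_0=M$. ∎

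**THEOREM 3.2 (Size).** *Let $\mathcal P$ have $C^{1,1}$ data and satisfy A, LICQ and D′. The feasible sets of the tiles of $\mathcal U_\nu$ cover $M$ and lie in $M_{\varepsilon_\nu}$. On each of them the objective differs from $f$ by at most $\varepsilon_\nu$. All tiles of $\mathcal U_\nu$ together have*
$$O\big(\varepsilon_\nu^{-(n-m)/2}\big)$$
*constraints. For some such problems, every family of linear programs in $x$ with these approximation properties has at least $\varepsilon_\nu^{-(n-m)/2}/C$ members.*

**Proof.** Here $\varepsilon_\nu$ is a constant multiple of $\delta^2$, and we may assume that $\delta$ is small. The approximation properties are those of Lemma 2.3.

By Lemma 2.1(b), only $O(\delta^{-(n-m)})$ cubes of level $\nu$ have a tile. By Lemma 2.4, each has $O(1)$ tiles. A tile has $O(1)$ constraints apart from its cuts, so it remains to count the retained cuts.

For each retained cut $a$ choose a contact point $x$. It lies in $M_{\varepsilon_\nu}$, so there are a chart $\chi$ and a parameter $\xi$ with $\|x-\chi(\xi)\|\le C\delta^2$. Let $w$ be the gradient of $a\circ\chi$ at $\xi$. The vectors $w$ are bounded. We treat each of the finitely many charts separately.

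Consider two cuts $a,a'$, possibly of different tiles, with data $(x,\xi,w)$ and $(x',\xi',w')$. From (2.7), $a(x)\le0$ and $\chi\in C^{1,1}$ we get
$$-\varepsilon_\nu\le\psi(x')\le w^T(\xi'-\xi)+C(\delta^2+|\xi'-\xi|^2).$$
Adding the inequality with the roles exchanged yields
$$(w-w')^T(\xi-\xi')\le C_1(\delta^2+|\xi-\xi'|^2)$$
for a constant $C_1$. For $\zeta:=(C_1+1)\xi-w$ this reads
$$(\zeta-\zeta')^T(\xi-\xi')\ge|\xi-\xi'|^2-C_1\delta^2.$$
So $|\zeta-\zeta'|\le\delta$ implies $|\xi-\xi'|=O(\delta)$, and then $|w-w'|=O(\delta)$.

The points $\zeta$ lie in a bounded subset of $\mathbb R^{n-m}$. We can therefore sort the cuts into $O(\delta^{-(n-m)})$ classes, within each of which $|\zeta-\zeta'|\le\delta$. We claim that each class has $O(1)$ members.

The contact points of a class are $O(\delta)$ apart, so the class involves only $O(1)$ tiles. Let $a,a'$ belong to the same class and the same tile, and let $\tilde x\in P_\Delta$. Since $h(\tilde x)=O(\delta^2)$ and $\tilde x-\chi(\xi)=O(\delta)$, we have $Dh(\chi(\xi))(\tilde x-\chi(\xi))=O(\delta^2)$. This Jacobian is surjective, and its kernel is the range of $D\chi(\xi)$. Hence
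$$\tilde x=\chi(\xi)+D\chi(\xi)t+O(\delta^2)\quad\text{with }t=O(\delta).$$
Moreover, $D(a-a')D\chi(\xi)=(w-w')^T+O(\delta)=O(\delta)$. So $a-a'$ varies by $O(\delta^2)$ on $P_\Delta$. It is nonpositive at $x$ and nonnegative at $x'$, and thus $|a-a'|\le C\delta^2$ on $P_\Delta$.

The restrictions of affine functions to $P_\Delta$ form a normed space of dimension at most $n+1$. A ball of radius $C\delta^2$ in this space contains only $O(1)$ points whose mutual distances exceed $\Omega(\delta)=L\delta^2$. This proves the claim and the upper bound.

For the lower bound take $X=S_0$, $f=|x|^2$ and $g=1$, and let $h$ consist of the last $m$ coordinates. Suppose that an affine function is $\varepsilon$-close to $f$ on a convex set. Comparing two points $x,x'$ of the set with their midpoint gives $|x-x'|^2\le8\varepsilon$. At least $\varepsilon^{-(n-m)/2}/C$ such sets are needed to cover $M$. ∎

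### 3.2. The theorem on smoothed complexity and its proof

Let $\tilde{\mathcal P}$ be a problem with data $\tilde f,\tilde G_\ell$, and let $\pi=(c,d,b)\in\mathbb R^n\times\mathbb R^q\times\mathbb R^{s+1}$. The perturbed problem $\tilde{\mathcal P}^\pi$ has the data
$$\tilde f(x)+c^Tx,\qquad\tilde G_\ell(x,y)+d^Ty+b_\ell\quad(0\le\ell\le s).\tag{3.1}$$
The polytope and the equations are not perturbed. With $\gamma$ from Lemma 2.1, put $\Pi:=\{\pi\mid\|\pi\|\le\gamma/(q+1)\}$.

**THEOREM 3.3 (Smoothed complexity).** *Let $\kappa\ge2$ be an integer. Let $\mathcal P$ have $C^{\kappa-1,1}$ data and satisfy A, B′ and D′. Given $\Lambda>0$, let $\mathcal C$ be the class of problems with the same $X,h,u$ whose functions $\tilde f,\tilde G_\ell$ have $C^{\kappa-1,1}$-norm at most $\Lambda$ on $Z$ and satisfy $|\tilde G_\ell-G_\ell|\le\gamma$ there.*

*There are parameters $K,L,\Gamma$ and a constant $C$ with the following property. For every $\tilde{\mathcal P}\in\mathcal C$ and $N\ge1$ there is a set of Lebesgue measure at most $C/N$ such that, for all $\pi\in\Pi$ outside this set, the adaptive rule behaves on $\tilde{\mathcal P}^\pi$ as follows.*

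*If the problem is infeasible, the rule stops after at most $CN^{(n+q)/2}$ evaluations. If it is feasible, with infimum $V$, then for all $\nu\ge1$:*

*(a) All minimizing sequences of the problem converge to one point $x^*$, and*
$$\|\hat x^\nu-x^*\|\le CN2^{-\nu},\qquad0\le V-\beta_\nu\le CN4^{-\nu}.$$

*(b) The $\varepsilon_\nu$-solution $\hat x^\nu$ is found with at most $CN^n\nu$ splittings and at most*
$$CN^n\big(\nu+4^{\nu j/\kappa}\big)$$
*evaluations, where $j=\min\{n-m-1,q-r\}$.*

*(c) If $\tilde{\mathcal P}^\pi$ satisfies LICQ, then $\mathcal A_\nu$ has $O(\nu)$ tiles and $O(\nu+2^{\nu j})$ constraints. These two constants may depend on $\tilde{\mathcal P}^\pi$.*

Recall that $\varepsilon_\nu$ is a constant multiple of $4^{-\nu}$. Almost every $\pi$ avoids the exceptional set for some $N$, so the bounds announced in Section 1 follow. The infimum need not be attained. If it is attained, $x^*$ is the only global minimizer.

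**Proof.** All problems $\tilde{\mathcal P}^\pi$ with $\tilde{\mathcal P}\in\mathcal C$ and $\pi\in\Pi$ are neighbours of $\mathcal P$ with uniformly bounded norms. So one choice of $K,L,\Gamma$ serves for all of them. The constants below do not depend on $\tilde{\mathcal P}$, $\pi$ or $N$. On any fixed number of initial levels all estimates hold after enlarging $C$, so we assume that $\delta$ is small.

We use the Hardy–Littlewood maximal inequality [17, Theorem 7.4] in the following form.

> **(HL)** Let $\mathsf m$ be a finite Borel measure on $\mathbb R^k$ and let $N>0$. Outside a set of Lebesgue measure at most $C_k\,\mathsf m(\mathbb R^k)/N$, every point has the property that the closed ball of radius $t$ about it has $\mathsf m$-measure at most $Nt^k$, for all $t>0$.

*Step 1: Exceptional sets for the value function.* Define $f^\pi$ and $\psi^\pi$ from (3.1) for all $\pi$ with $\|c\|\le2$, keeping $K$ fixed. Choose $B$ such that $|f^\pi|\le B-1$ on $X$. Put
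$$W(\pi):=\min\{f^\pi(x)\mid x\in X,\ h(x)=0,\ \psi^\pi(x)\ge0\},$$
with $W(\pi):=B$ if there is no such $x$.

Let $e$ be the direction which raises every $b_\ell$ by 1, and let $e_i$ be the direction of $c_i$. Then $\psi^{\pi+te}=\psi^\pi+t$. The function $W$ is bounded, lower semicontinuous and nonincreasing along $e$. It is concave and 1-Lipschitz along each $e_i$. We define three Borel sets.

— $\mathcal E_1$ consists of all $\pi$ with $\|\pi\|\le2$ for which $|W(\pi+te)-W(\pi)|>N|t|$ for some $t$.

— $\mathcal E_2$ consists of all $\pi\in\Pi$ for which, for some $i$ and $\rho\in(0,1]$, the set $\{\tau\in[-\rho,\rho]\mid\pi+\tau e_i\in\mathcal E_1\}$ has measure greater than $\rho/4$.

— $\mathcal E_3$ consists of all $\pi\in\Pi$ for which $2W(\pi)-W(\pi+\tau e_i)-W(\pi-\tau e_i)>N\tau^2$ for some $i$ and $\tau\in(0,1]$.

Each has measure at most $C/N$, by (HL) on lines and Fubini's theorem. For $\mathcal E_1$ we use the Stieltjes measure of $-W$ along $e$, whose mass is at most $2B$. For $\mathcal E_2$ we use length measure restricted to $\mathcal E_1$, with threshold $1/4$. For $\mathcal E_3$ we use the second derivative of $-W$ along $e_i$. Its mass is at most 2, and the second difference is at most $\tau$ times the mass of the interval of radius $\tau$.

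Fix $\pi\in\Pi$ outside these three sets. Symbols without a tilde now refer to $\tilde{\mathcal P}^\pi$.

*Step 2: Localization of approximate solutions.* Suppose that $M_0\ne\emptyset$, so that $W(\pi)=V_0$ by (2.1). For $0<t<1/N$ we have $W(\pi-te)\le V_0+Nt<B$. This value is attained at a point with $\psi\ge t$, which lies in $M$ by (2.1). Hence $M\neq\emptyset$ and $V=V_0$.

Let $x^*$ minimize $f$ on $M_0$. Consider $0<\eta\le1$ and a point $x\in X$ with
$$h(x)=0,\qquad\psi(x)\ge-\eta,\qquad f(x)\le V+\eta.\tag{3.2}$$
We claim that
$$f(x)\ge V-N\eta,\qquad\|x-x^*\|\le6N\sqrt\eta.\tag{3.3}$$
The first inequality follows from $f(x)\ge W(\pi+\eta e)$ and $\pi\notin\mathcal E_1$.

For the second, fix $i$. Since $\pi\notin\mathcal E_2$, there is $\tau$ with
$$\sqrt\eta/2\le|\tau|\le\sqrt\eta,\qquad\tau(x_i^*-x_i)\ge0,\qquad\pi+\tau e_i\notin\mathcal E_1.$$
Then
$$V+\eta+\tau x_i\ge W(\pi+\tau e_i+\eta e)\ge W(\pi+\tau e_i)-N\eta.$$
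Since $\pi\notin\mathcal E_3$ and $W(\pi-\tau e_i)\le V-\tau x_i^*$, we also have
$$W(\pi+\tau e_i)\ge V+\tau x_i^*-N\eta.$$
Together these give $\tau(x_i^*-x_i)\le3N\eta$, which proves (3.3). In particular, all minimizing sequences converge to $x^*$.

*Step 3: The selected cubes.* Let $x$ be the minimizer in a selected cube of radius $\delta$. By (2.6) and Lemma 2.1(b), some point within $C\delta^2$ of $x$ satisfies (3.2) with $\eta=C\delta^2$. So (3.3) gives
$$\|x-x^*\|\le CN\delta,\qquad0\le V-\beta\le CN\delta^2.$$
This proves (a). It also shows that, during the whole run, at most $CN^n$ cubes are selected on each level. The bound on the splittings follows.

If $M=\emptyset$, then $M_0=\emptyset$ by Step 2, and $W(\pi+\eta e)>B-1$ for $\eta<1/N$. For such $\eta$ no point of $X$ has $h=0$ and $\psi\ge-\eta$. By Lemmas 2.3 and 2.1(b), there is no tile on a level with $C\delta^2<1/N$. The rule therefore stops after at most $CN^{(n+q)/2}$ evaluations.

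*Step 4: The lists.* Return to the feasible case. Let $n_\nu$ be the total length of the lists of all selected cubes of level $\nu$. We bound $n_\nu$ in two ways.

Let $S$ be such a cube, with minimizer $x$. Let $Q\in\mathcal L(S)$, let $(\lambda,\mu)$ satisfy (2.3), and let $J$ be the support of $\lambda$. At $z:=(x,y_Q)$ the test gives $\|u\|\le2\Gamma\delta$ and $G\le2\Gamma\delta$. So Lemma 2.1(a) shows that $\mathcal L(S)$ has $O(\delta^{-(q-r)})$ members. By Step 3,
$$n_\nu\le CN^n\delta^{-(q-r)}.\tag{3.4}$$

For the second bound, note that $G(z)\ge\psi(x)-K\|u(z)\|\ge-C\delta$. Together with the test, this gives
$$G_\ell(z)=O(\delta)\quad(\ell\in J),\qquad\sum\lambda_\ell D_yG_\ell(z)+\mu^TD_yu(z)=O(\delta).\tag{3.5}$$
By Lemma 2.1(c), $z$ lies within $O(\delta)$ of a point $z'=(x',y')=\vartheta(\xi)$. Since the gradients are Lipschitz, (3.5) also holds at $z'$.

For each of the finitely many pairs $(\vartheta,J)$ define a map $\Phi(\xi,\lambda,\mu):=(d',(b'_\ell)_{\ell\in J})$ by
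$$d'^{\,T}:=-\sum_{\ell\in J}\lambda_\ell D_y\tilde G_\ell(z')-\mu^TD_yu(z'),\qquad b'_\ell:=-\tilde G_\ell(z')-d'^{\,T}y'.$$
This map is $C$-Lipschitz and *does not depend on $\pi$*. Its domain is the product of a cube, a simplex and a ball, a convex body of dimension
$$k':=(n-m+q-r)+(|J|-1)+r.$$
Its target has dimension $k:=q+|J|$, so $k'-k=n-m-1$. By (3.1) and (3.5) at $z'$,
$$\|\Phi(\xi,\lambda,\mu)-(d,b_J)\|\le C\delta.\tag{3.6}$$

Let $\mathsf m$ be the image under $\Phi$ of the volume on the domain. We exclude all $\pi\in\Pi$ for which $(d,b_J)$ is exceptional for $\mathsf m$ in (HL), for some pair $(\vartheta,J)$. These form a fourth set of measure at most $C/N$.

For the remaining $\pi$, take a maximal set of solutions of (3.6) whose mutual distances exceed $\delta$. The balls of radius $\delta/2$ about them are disjoint, and each meets the domain in volume at least $\delta^{k'}/C$. The map $\Phi$ sends all these pieces into a ball of radius $C\delta$ about $(d,b_J)$, whose $\mathsf m$-measure is at most $CN\delta^k$.

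So the solutions of (3.6) are covered by $CN\delta^{k-k'}$ balls of radius $\delta$. Each ball determines $z'$ up to $O(\delta)$ and hence accounts for $O(1)$ cubes $Q$. Therefore
$$n_\nu\le CN\delta^{-(n-m-1)}.\tag{3.7}$$
Combining (3.4) and (3.7), we obtain $n_\nu\le CN^n2^{\nu j}$.

*Step 5: Summation.* Every cube for which a model is built on level $i+1$ is a child of a selected cube of level $i$, or of a member of its list. There are at most $CN^n2^{ij}$ such cubes.

Until $\hat x^\nu$ is recorded, models are built only on levels up to $\nu$. They use evaluations only at the centres of modelled cubes of levels up to $\lceil2\nu/\kappa\rceil$. Summing over these levels proves (b).

Under LICQ, each cube has $O(1)$ tiles by Lemma 2.4, and each tile has at most one cut for each member of the list. Summing over the levels up to $\nu$ proves (c). ∎

### 3.3. The lower bounds and their proof

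An *$\varepsilon$-variant* of a problem is obtained by adding to $g$ a smooth function which, on $Z$, has modulus at most $14\varepsilon$ and $C^{\kappa-1,1}$-norm at most 1. We consider arbitrary methods which learn about $g$ only through evaluations.

For small $\varepsilon$ and large $\Lambda$, the variants of $\mathcal P$ belong to the class $\mathcal C$. By (2.6), our procedure finds $\varepsilon$-solutions of all their feasible perturbations with one choice of parameters. It is therefore one of the methods covered by the next theorem.

**THEOREM 3.4 (Lower bounds).** *Let $j\ge1$, $s\ge1$ and $\kappa\ge2$.*

*(a) There are a problem $\mathcal P$ with polynomial data of degree at most two, satisfying A, LICQ and D′, and a constant $C$ such that the following holds for all sufficiently small $\pi$ and $\varepsilon$. Suppose that a randomized method returns, on each $\varepsilon$-variant of $\mathcal P^\pi$, an $\varepsilon$-solution with probability at least $2/3$. Then its expected number of evaluations on $\mathcal P^\pi$ itself is at least $\varepsilon^{-j/\kappa}/C$.*

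*(b) There is another such problem for which, for small $\varepsilon$, every deterministic method returning $\varepsilon$-solutions of all $\varepsilon$-variants needs at least $\varepsilon^{-(n-m-1+q-r)/\kappa}/C$ evaluations on one of them.*

**Proof.** Write $x=(t,x',x'',x''')$ with blocks of dimensions $1$, $j$, $n-m-1-j$, $m$. Write $y=(y',y'',y''')$ with blocks of dimensions $j$, $q-r-j$, $r$. Split $c=(c_t,c',c'',c''')$ and $d$ in the same way. In both parts let
$$X=S_0,\quad h=x''',\quad u=y''',\quad v_1=\tfrac14-|y|^2,\quad v_\ell=1\ \ (\ell\ge2).$$
Then A, LICQ and D′ hold.

By *bumps* in $\mathbb R^k$ we mean translated and scaled copies of one smooth function with values in $[0,1]$, each equal to 1 at its centre. Their supports are disjoint balls of radius $C\varepsilon^{1/\kappa}$, and their centres have Euclidean norm at most $1/8$. There is room for a number of bumps of order $\varepsilon^{-k/\kappa}$. If $C$ is large, the modifications of $g$ below give $\varepsilon$-variants.

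(a) Let $f=t+|x''|^2$ and $g=t+x'^Ty'+|y''|^2$. Put
$$A(x,y'):=t+b_0-\tfrac14|d''|^2+(x'+d')^Ty',\qquad\bar y:=\frac{c'}{1+c_t}.$$
For $y'''=0$, and with a constant $V^*$ depending on $\pi$, we have
$$
\begin{aligned}g^\pi&=A(x,y')+|y''+\tfrac12d''|^2,\\ f^\pi&=V^*+(1+c_t)A(x,\bar y)+|x''+\tfrac12c''|^2+c'''^Tx'''.\end{aligned}
$$
For small $\pi$, the point with $A(x,\cdot)\equiv0$, $x''=-c''/2$ and $x'''=0$ is feasible. So every $\varepsilon$-solution of $\mathcal P^\pi$ has $f^\pi\le V^*+\varepsilon$.

We may also assume that $|\bar y|\le1/16$, $c_t\ge-1/2$ and $\|c'''\|_1\le1$. Moreover, we may assume that all perturbed $v_\ell$ exceed $1/8>\varepsilon$ at the points $(y',-d''/2,0)$ with $|y'|\le1/4$.

Let $\Theta_i$ be bumps in $\mathbb R^j$ with centres $y'_i$. The $i$-th variant has the constraint function $g^\pi-14\varepsilon\,\Theta_i(y')$. Each of its $\varepsilon$-solutions satisfies
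$$A(x,y_i')\ge13\varepsilon,\qquad A(x,2\bar y-y_i')\ge-\varepsilon.$$
Since $A$ is affine in $y'$, we get $A(x,\bar y)\ge6\varepsilon$, and hence $f^\pi(x)\ge V^*+2\varepsilon$. So this variant and $\mathcal P^\pi$ have no $\varepsilon$-solution in common.

Run the method on both problems with the same random choices. With probability at least $1/3$ both runs succeed, and then their outputs differ. In that event the run on $\mathcal P^\pi$ must have evaluated at a point with $y'\in\operatorname{supp}\Theta_i$. The supports are disjoint, so summation over $i$ proves (a).

(b) Let $f=g=t$. Take bumps $\Theta_i$ in $\mathbb R^{n-m-1}$ and $\Theta'_k$ in $\mathbb R^{q-r}$. For a matrix $(\sigma_{ik})$ of zeros and ones, consider the variant with constraint function
$$t+3\varepsilon\sum_i\Theta_i(x',x'')\Big(1-\sum_k\sigma_{ik}\Theta'_k(y',y'')\Big).$$
If some row of the matrix vanishes, then $V=-3\varepsilon$, and all $\varepsilon$-solutions have $t\le-2\varepsilon$. Otherwise, for every $x$, this function equals $t$ at the centre of some $\Theta'_k$. Then all $\varepsilon$-solutions have $t\ge-\varepsilon$. The method thus decides whether the matrix has a zero row.

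One evaluation depends on at most one entry. Let an adversary answer 0 unless the entry is the last unknown one of its row, and 1 in that case. Both outcomes remain possible until all entries have been read. Their number is of the asserted order. ∎

In example (a) the minimizer has a $j$-dimensional set of active indices for every small $\pi$. So Theorem 3.3 covers problems for which the usual local reduction to finitely many constraints fails on a whole neighbourhood of $\pi=0$.

### 3.4. Conclusion

We have replaced subsequential convergence of mosaics by quantitative statements for problems with bounded index sets, Lipschitz gradients and regular equations. Under LICQ, the infinitely many constraints do not raise the worst-case order of the size of a mosaic. After almost every small perturbation (3.1) that is feasible, the iterates converge geometrically without any qualification of the inequalities. For $j\ge1$, the number of evaluations then has the optimal order $\varepsilon^{-j/\kappa}$.

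The results have limits. The procedure needs bounds for the data, and its constants can grow exponentially with the dimensions. As in [15], the iterates may be slightly infeasible. Theorems 3.3(b) and 3.4 count evaluations rather than arithmetic operations. We have not shown that the logarithmic term is necessary when $j=0$, and we have not determined the smoothed exponent for gradients that are only Hölder continuous.
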